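\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[numbers,square]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Vs}{V^{\star}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\on}{\mathrm{on}}
\newcommand{\Cm}{C_{\mathrm{marg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Error Propagation for Deep $V$-Learning:\\
Exact Weights, Margin Rates, and Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}

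\begin{document}
\maketitle

\begin{abstract}\noindent
We determine the optimal weights in Kolomeytsev's six-residual policy-loss
bound for deep $V$-learning with horizon $H$. Under $L^s$ concentrability with
coefficients $d(m)$, that bound gives the $j$th most recent update the weight
$2\sum_{m\ge j}\gamma^md(m)$. For evaluation from the top clock level, we
replace this weight by the $\ell^s$ norm of the same sequence, with an extra
factor $2^{1/s}$ on three of the six residuals. For residuals measured in
$L^p$, $p=s/(s-1)$, the new bound is attained with equality for every coverage
profile. It lowers the horizon coefficient of a shared sampling law from
$H^{3-1/s}$ to $H^2$. Under a margin condition with exponent $\alpha$, we obtain
rates that are sharp jointly in the horizon and the error. A score error
$\Lambda$ costs $\Theta(H^2\Lambda^{1+\alpha/p})$ under a frozen-gap margin
and $\Theta(H^{2+\alpha/p}\Lambda^{1+\alpha/p})$ under an optimal-gap margin.
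This settles the end-to-end lower-bound problem left open in that work.
Finally, we remove the replay residual from the bound. If replay spans $A$
blocks and no old block gains weight, the remaining residuals are amplified by
$O(AH^2)$, and this order is attained. For unrestricted replay weights, labels
recomputed at sampling time can amplify errors by order $2^H$, whereas stored
labels amplify them only polynomially.
\end{abstract}

\section{Introduction}

In deep $V$-learning, a state-value network is regressed on labels produced by
the actions that were actually taken. The regression therefore estimates the
Bellman operator of a behavior policy, and its distance from the optimality
operator has several sources. Kolomeytsev~\cite{K} separates six of them:
fitting, transition reuse, target construction, replay, action selection, and
exploration. The main theorem of that paper~\cite[Theorem~3.18]{K} bounds the
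loss $L_K$ of the greedy policy after $K$ blocks by
\begin{equation}\label{eq:old}
\E L_K\le\mathcal B_K+\sum_{j=1}^{\min\{K,H-1\}}w_j\,(u_{K-j}+v_{K-j}),
\qquad w_j=2\sum_{m=j}^{H-1}\gamma^md(m).
\end{equation}
Here $u_k$ is the sum of the first three residual envelopes of block $k$, and
$v_k$ is the sum of the last three. The number $d(m)$ is the $L^s$
concentrability coefficient at depth $m$, and $\mathcal B_K$ accounts for
initialization.

Three questions about~\eqref{eq:old} remain. First, for discounts near one and
survival probabilities bounded below, $\sum_jw_j$ has order at least
$H^{3-1/s}$ under every shared sampling law~\cite[Corollary~3.7]{K}. That is a
statement about the weights, and it does not say whether the loss can be so
large. Second, the horizon exponent and the action-gap exponent are attained
in~\cite{K} by different examples, and Proposition~4.7 there leaves the joint
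lower bound open. Third, the replay residual depends on the iterates whose
accuracy is in question, and its decay is a hypothesis of the convergence
criterion in~\cite{K}. We address all three.

\subsection{Setting and analysis}

We study the residual recursion of~\cite{K}. The upper bounds hold pathwise, so
they apply to any implementation whose residuals can be estimated. The lower
bounds choose the residuals adversarially within their envelopes. They identify
the limits of a propagation theorem and make no claim about a particular
optimizer. The horizon orders below refer to a sampling law spread evenly over
the clock levels and to $\gamma^H\ge1/2$.

\paragraph{Main results.}
\begin{enumerate}[label=\textnormal{(C\arabic*)},leftmargin=3em,itemsep=2pt]
\item \emph{Exact propagation weights.}
With no added hypothesis, every weight in~\eqref{eq:old} can be reduced
(Theorem~\ref{thm:main}). The horizon coefficient becomes $H^2$, in place of
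$H^{5/2}$ at $s=2$ and $H^3$ at $s=\infty$. For top-level evaluation the new
bound is attained, constants included, for all $H$, $K$, $\gamma$, $s$ and all
coverage profiles (Theorem~\ref{thm:exact}).
\item \emph{End-to-end margin rates.}
A margin condition on either the optimal gaps or the gaps of the last iterate
improves the dependence on all six residuals, when they are measured in a norm
stronger than $L^p$ (Theorem~\ref{thm:margin}). Matching constructions give the
joint order in the horizon and the error, and separate the two kinds of margin
(Theorem~\ref{thm:joint}).
\item \emph{Propagation without the replay residual.}
The replay residual can be replaced by a smaller quantity that vanishes when no
old block gains weight. For stored observed-successor labels, both the replay
and the target-construction residuals can be dropped
(Theorem~\ref{thm:replay}). Proposition~\ref{prop:replay_lower} shows that the
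resulting order $AH^2$ is optimal, and that recomputed labels can be
exponentially unstable without a condition on the weights.
\end{enumerate}
Section~\ref{sec:related} compares these results with earlier work and
identifies the ideas taken from it.

\section{Model and residuals}

\subsection{Model assumptions}

The nonterminal state space $X$ is standard Borel and is partitioned into clock
levels $X_1,\dots,X_H$, with $H\ge2$. There are finitely many actions, at least
two, in a fixed order. Rewards are bounded by $\Rmax$ in absolute value, and
$0<\gamma<1$. A transition from $X_h$ either terminates or enters $X_{h-1}$,
and every transition from $X_1$ terminates.

A policy is a measurable, possibly randomized, Markov kernel from states to
actions. Its transition kernel $P^\pi$ on $X$ is substochastic, and any product
of $H$ such kernels is zero. Put
\[
Q_V(x,a)=R(x,a)+\gamma\int_XV(y)\,P(dy\mid x,a),\qquad
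\T V=\max_aQ_V(\cdot,a),\qquad
\T^\pi V=\sum_a\pi(a\mid\cdot)\,Q_V(\cdot,a),
\]
where $R$ is the mean reward. The fixed points of $\T$ and $\T^\pi$ are $\Vs$
and $V^\pi$.

The iterates $V_0,\dots,V_K$, $K\ge1$, are random measurable functions with
$|V_k|\le\Rmax(1-\gamma^h)/(1-\gamma)$ on $X_h$. Let $\Vmax$ be this bound at
$h=H$. Block $k$ has a replay state law $\rho_k$ and a replay action law
$\beta_k$, and both may be random. Let $\pi_K$ and $\pi^\star$ be greedy for
$Q_{V_K}$ and $Q_{\Vs}$, with ties resolved in favor of the first action. For
an evaluation law $\mu$, set
\[
L_K=\int(\Vs-V^{\pi_K})\,d\mu,\qquad z_k=\Vs-V_k,\qquad
\ip{\nu}{\varphi}=\int\varphi\,d\nu .
\]
Given deterministic bounds $|z_0|\le\delta_h$ on $X_h$, the initialization term
of~\cite{K} is
\[
\mathcal B_K=2\sum_{h=1}^H\mu(X_h)\sum_{m=K+1}^{h-1}\gamma^m\delta_{h-m}.
\]
It is zero when $K\ge H-1$. Throughout, $J=\min\{K,H-1\}$.

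\subsection{Coverage and residuals}

A \emph{depth-$m$ occupancy} is a measure $\mu P^{\pi_1}\cdots P^{\pi_m}$ with
arbitrary policies $\pi_1,\dots,\pi_m$. The following assumption is in force
throughout. For $s\ge2$ it is Assumption~3.3 of~\cite{K}.

\begin{assumption}[$L^s$ concentrability]\label{ass:cov}
Fix $s\in(1,\infty]$ and let $1/p+1/s=1$. There are deterministic finite
numbers $d(m)$ such that, almost surely, for all $k<K$ and $1\le m<H$, every
depth-$m$ occupancy $\nu$ satisfies
\begin{equation}\label{eq:cov}
\nu\ll\rho_k,\qquad\|d\nu/d\rho_k\|_{s,\rho_k}\le d(m).
\end{equation}
\end{assumption}

\begin{definition}[Evaluation and behavior residuals]
For $0\le k<K$, put
\[
f_k=V_{k+1}-\T^{\beta_k}V_k,\qquad b_k=\T V_k-\T^{\beta_k}V_k\ge0 .
\]
Let $u_k,v_k$ be numbers with $\E\|f_k\|_{p,\rho_k}\le u_k$ and
$\E\|b_k\|_{p,\rho_k}\le v_k$.
\end{definition}

The six residuals of~\cite[Lemma~3.13]{K} bound the successive links of a chain
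from $V_{k+1}$ to $\T V_k$, in $L^2$ or in $L^p$ with $p\le2$. The third link
ends at $\T^{\beta_k}V_k$. By the triangle inequality, the hypotheses
of~\eqref{eq:old} therefore allow
\begin{equation}\label{eq:six}
u_k=\eps_{\mathrm{fit},k}+\eps_{\mathrm{ker},k}+\eps_{\mathrm{tgt},k},\qquad
v_k=\eps_{\mathrm{buf},k}+\eps^{(p)}_{\mathrm{act},k}
+\eps_k\bar D^{\mathrm{exp}}_k ,
\end{equation}
where the envelopes appear in the order listed in the introduction.

\begin{definition}[Balanced coverage]
Coverage is \emph{$C$-balanced} if $\mu(X_H)=1$ and $d(m)=CH^{1/p}$ for all
$m$.
\end{definition}

For top-level evaluation, this holds when $\rho_k$ gives mass $1/H$ to each
level and every occupancy has $L^s$ density norm at most $C$ relative to the
conditional law of $\rho_k$ on its level. If also $\gamma^H\ge1/2$, the weights
in~\eqref{eq:old} satisfy $\sum_{j<H}w_j\asymp CH^{3-1/s}$.

\section{Exact policy-loss propagation}

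\subsection{Tail occupancies}

Let $N_\mu$ be the number of levels charged by $\mu$, and define
\begin{equation}\label{eq:D}
D_j=\min\Bigl\{\sum_{m=j}^{H-1}\gamma^md(m),\
N_\mu^{1/p}\,\bigl\|(\gamma^md(m))_{m=j}^{H-1}\bigr\|_{\ell^s}\Bigr\}.
\end{equation}
Thus $D_j\le w_j/2$ always. For top-level evaluation $D_j$ is the displayed
$\ell^s$ norm, and under $C$-balanced coverage $D_j\le CH^{1/p}H^{1/s}=CH$.

Call a nonnegative measure $\nu$ a \emph{$j$-tail} if
$\nu\le\sum_{m=j}^{H-1}\gamma^m\nu_m$ for some depth-$m$ occupancies $\nu_m$.
Different depths may use unrelated policies.

\begin{lemma}[Density of a tail]\label{lem:tail}
Any $j$-tails $\nu,\nu'$ satisfy
\[
\|d\nu/d\rho_k\|_{s,\rho_k}\le D_j,\qquad
\|d(\nu-\nu')/d\rho_k\|_{s,\rho_k}\le2^{1/s}D_j .
\]
\end{lemma}

\begin{proof}
Let $\varphi_m=\gamma^m\,d\nu_m/d\rho_k$. The triangle inequality gives the
first entry of the minimum in~\eqref{eq:D}. The measure $\nu_m$ can charge
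$X_h$ only if $\mu(X_{h+m})>0$. Hence at most $N_\mu$ of the $\varphi_m$ are
nonzero at almost every state, and
$(\sum_m\varphi_m)^s\le N_\mu^{s-1}\sum_m\varphi_m^s$. Integration gives the
second entry. The bound on the difference follows from $|x-y|^s\le x^s+y^s$ for
$x,y\ge0$. For $s=\infty$, use $\sum_m\varphi_m\le N_\mu\max_m\varphi_m$ and
$|x-y|\le\max\{x,y\}$ instead.
\end{proof}

The next lemma keeps the signs of the residuals. It also starts the propagation
only from states where $\pi_K$ errs, which will matter in
Section~\ref{sec:margin}. Define
\[
g=\Vs-\T^{\pi_K}\Vs\ge0,\qquad
\hat g=\T V_K-\T^{\pi^\star}V_K\ge0,\qquad
W=\{g>0\},\qquad
\omega=\sum_{\ell=0}^{H-1}\gamma^\ell\mu(P^{\pi_K})^\ell .
\]

\begin{lemma}[Signed propagation from the error set]\label{lem:signed}
There are $j$-tails $\nu_j^+,\nu_j^-$, each of mass at most
$\gamma^j\omega(W)$, such that
\begin{equation}\label{eq:signed}
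L_K\le\int_W(g+\hat g)\,d\omega\le\mathcal B_K+\sum_{j=1}^J
\Bigl\{\ip{\nu_j^+-\nu_j^-}{f_{K-j}}+\ip{\nu_j^-}{b_{K-j}}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Iterating $\Vs-V^{\pi_K}=g+\gamma P^{\pi_K}(\Vs-V^{\pi_K})$ gives
$L_K=\int_Wg\,d\omega$. This proves the first inequality.

Let $\omega_W$ be the restriction of $\omega$ to $W$. For $1\le j\le K+1$, put
\[
\nu_j^-=\gamma^j\omega_W(P^{\pi^\star})^j,\qquad
\nu_j^+=\gamma^j\omega_WP^{\pi_K}P^{\beta_{K-1}}\cdots P^{\beta_{K-j+1}},
\]
where the product of replay kernels is empty at $j=1$. Since
$\omega_W\le\omega$, these are $j$-tails with the stated mass bound. They
vanish for $j\ge H$. From $\Vs=\T^{\pi^\star}\Vs$ and
$\T V_K=\T^{\pi_K}V_K$ we get
$g+\hat g=\gamma P^{\pi^\star}z_K-\gamma P^{\pi_K}z_K$. Therefore
\[
\int_W(g+\hat g)\,d\omega=\ip{\nu_1^-}{z_K}+\ip{\nu_1^+}{-z_K}.
\]
The inequalities $\T V_k\ge\T^{\pi^\star}V_k$ and $\Vs\ge\T^{\beta_k}\Vs$ give
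\[
z_{k+1}\le\gamma P^{\pi^\star}z_k+b_k-f_k,\qquad
-z_{k+1}\le\gamma P^{\beta_k}(-z_k)+f_k .
\]
Apply the first repeatedly to $\ip{\nu_1^-}{z_K}$ and the second to
$\ip{\nu_1^+}{-z_K}$. This produces the sum in~\eqref{eq:signed} and the
remainder $\ip{\nu_{K+1}^--\nu_{K+1}^+}{z_0}$. A depth-$m$ occupancy has mass
at most $\mu(X_h)$ on $X_{h-m}$, so the remainder is at most $\mathcal B_K$.
\end{proof}

\subsection{Finite-horizon bound and its attainment}

\begin{theorem}[Policy-loss bound with optimal weights]\label{thm:main}
Under Assumption~\ref{ass:cov}, almost surely,
\[
L_K\le\mathcal B_K+\sum_{j=1}^JD_j
\Bigl(2^{1/s}\|f_{K-j}\|_{p,\rho_{K-j}}+\|b_{K-j}\|_{p,\rho_{K-j}}\Bigr).
\]
Consequently,
\begin{equation}\label{eq:main}
\E L_K\le\mathcal B_K+\sum_{j=1}^JD_j\bigl(2^{1/s}u_{K-j}+v_{K-j}\bigr),
\end{equation}
and one may use the six-residual envelopes~\eqref{eq:six}. Under $C$-balanced
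coverage and for $K\ge H-1$,
\begin{equation}\label{eq:H2}
\E L_K\le CH^2\max_{K-H<k<K}\bigl(2^{1/s}u_k+v_k\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Apply H\"older's inequality and Lemma~\ref{lem:tail} to each term
of~\eqref{eq:signed}. The $D_j$ are deterministic, so taking expectations
gives~\eqref{eq:main}. The bound $D_j\le CH$ gives~\eqref{eq:H2}.
\end{proof}

The horizon gain has a simple cause. One residual $f_k$ is integrated against
many depths, and~\eqref{eq:old} pays its whole norm at each of them. For
top-level evaluation those depths occupy disjoint levels, so they have to share
that norm. The next theorem shows that no further gain is available.

\begin{theorem}[Attainment for every coverage profile]\label{thm:exact}
Fix $H\ge2$, $K\ge1$, $\gamma$, $\Rmax$, $s\in(1,\infty]$, positive numbers
$d(1),\dots,d(H-1)$, and nonnegative numbers $u_k,v_k$. For every sufficiently
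small $t>0$ there are a finite deterministic MDP, a law $\mu$ on $X_H$, a fixed
replay law $\rho$ satisfying Assumption~\ref{ass:cov}, and a deterministic
recursion started at $V_0=\Vs$, such that
\[
\|f_k\|_{p,\rho}\le tu_k,\qquad\|b_k\|_{p,\rho}\le tv_k,\qquad
L_K=t\sum_{j=1}^JD_j\bigl(2^{1/s}u_{K-j}+v_{K-j}\bigr).
\]
In this example $f_k$ is a fitting error and $b_k$ is an action-selection
error. If $3\sum_md(m)^{-p}\le1$, every trajectory from $\mu$ lasts $H$ steps.
\end{theorem}

\noindent\emph{Proof:} See Appendix~\ref{app:exact}.

\medskip
At $s=2$, the norms in Theorem~\ref{thm:exact} are exactly those of~\cite{K}.
For $s>2$, that paper measures five residuals in the stronger $L^2$ norm. The
order $H^2$ remains optimal in that case, by Theorem~\ref{thm:joint}(a) with
$\alpha=0$.

\begin{remark}[Matched label budgets]
Take $s=2$, balanced coverage, and $K\ge H-1$. Suppose that $n$ labels give
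$u_k+v_k\le b_Hn^{-\nu}$ for a rate exponent $\nu>0$. Dividing $\mathsf N$
labels equally among the last $H-1$ blocks, \eqref{eq:H2} gives
$\E L_K=O(b_HH^{2+\nu}\mathsf N^{-\nu})$. The optimized bound
in~\cite[Corollary~3.21]{K} has $H^{5/2+\nu}$. In the tabular comparison made
there, $b_H\asymp\Vmax\sqrt H$ and $\nu=1/2$. Our shared-law bound is then
$O(\Vmax H^3/\sqrt{\mathsf N})$, which is the order obtained there with direct
resets to each level. The factor $\sqrt H$ between the two bounds disappears.
\end{remark}

\section{End-to-end margin rates}\label{sec:margin}

\subsection{Margin conditions and upper bound}

Let $\Delta_k(x)$ be the difference between the two largest entries of
$Q_{V_k}(x,\cdot)$, so that $\Delta_k=0$ at a tie. Let $\Delta^\star(x)$ be the
smallest positive value of $\Vs(x)-Q_{\Vs}(x,a)$, with $\Delta^\star(x)=\infty$
if all actions are optimal.

\begin{assumption}[Optimal-gap or frozen-gap margin]\label{ass:margin}
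A law $\rho_K$ satisfies~\eqref{eq:cov} for $0\le m<H$, with $d(0)>0$. For
deterministic $\Cm>0$ and $\alpha\ge0$, one of the following holds almost
surely for all $t>0$:
\[
\textnormal{(O)}\quad\rho_K\{\Delta^\star\le t\}\le\Cm t^\alpha,
\qquad\qquad
\textnormal{(F)}\quad\rho_K\{\Delta_K\le t\}\le\Cm t^\alpha .
\]
\end{assumption}

Formula~\eqref{eq:D} now also defines $D_0\ge D_j$, and Lemma~\ref{lem:tail}
applies to $0$-tails under $\rho_K$. For $r\in[p,\infty]$ and a sequence of
functions $\varphi=(\varphi_k)$, put
\[
\chi(r)=\frac{1+\alpha/p}{1+\alpha/r},\qquad
S_r(\varphi)=\Cm^{-1/r}\sum_{j=1}^{H-1}\gamma^{j(1-p/r)}
\Bigl(\frac{D_j}{D_0}\Bigr)^{p/r}\|\varphi_{K-j}\|_{r,\rho_{K-j}} .
\]

\begin{theorem}[Margin bound for all residuals]\label{thm:margin}
Let $K\ge H-1$ and $r,r'\in[p,\infty]$. Under Assumption~\ref{ass:margin},
almost surely,
\[
L_K\le\Cm^{1/p}D_0
\Bigl\{\bigl(8S_r(f)\bigr)^{\chi(r)}+\bigl(4S_{r'}(b)\bigr)^{\chi(r')}\Bigr\}.
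\]
Suppose in addition that coverage is $C$-balanced, that $\Cm=1$, and that
$\E\|f_k\|_{r,\rho_k}^{\chi(r)}\le u^{\chi(r)}$ and
$\E\|b_k\|_{r',\rho_k}^{\chi(r')}\le v^{\chi(r')}$ for $K-H<k<K$. Then
\begin{equation}\label{eq:fast}
\E L_K\le CH\bigl\{(8Hu)^{\chi(r)}+(4Hv)^{\chi(r')}\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\Gamma=\Cm^{1/p}D_0$, $\kappa=\alpha/(\alpha+p)$, and
$y=\Gamma^{-1}\int_W(g+\hat g)\,d\omega$. Then $L_K\le\Gamma y$, and we may
assume $y>0$.

On $W$ the action $\pi_K$ is suboptimal and so differs from $\pi^\star$. Hence
$g\ge\Delta^\star$ and $\hat g\ge\Delta_K$ there. Since $\omega$ is a $0$-tail,
either margin condition and H\"older's inequality give
$\omega(W\cap\{g+\hat g\le t\})\le\Gamma t^{\alpha/p}$. By Markov's inequality,
the rest of $W$ has mass at most $\Gamma y/t$. Choosing $t=y^{p/(\alpha+p)}$
yields
\begin{equation}\label{eq:mass}
\omega(W)\le2\Gamma y^\kappa .
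\end{equation}

Let $\theta=1-p/r$ and $\theta'=1-p/r'$. For finite $r$, two applications of
H\"older's inequality give
\[
\ip{\nu_j^\pm}{|\varphi|}
\le\nu_j^\pm(X)^\theta\,\ip{\nu_j^\pm}{|\varphi|^{r/p}}^{p/r}
\le\bigl(\gamma^j\omega(W)\bigr)^\theta D_j^{p/r}\|\varphi\|_{r,\rho_{K-j}} .
\]
The outer inequality also holds at $r=\infty$, because
$\nu_j^\pm\ll\rho_{K-j}$. Substitute this and~\eqref{eq:mass}
into~\eqref{eq:signed}, and divide by $\Gamma$:
\[
y\le4S_r(f)\,y^{\kappa\theta}+2S_{r'}(b)\,y^{\kappa\theta'} .
\]
One of the two terms is at least $y/2$. Since $1-\kappa\theta=1/\chi(r)$ and
$1-\kappa\theta'=1/\chi(r')$, the pathwise bound follows.
For~\eqref{eq:fast}, use $D_j\le D_0\le CH$ and Minkowski's inequality, which
applies because $\chi\ge1$.
\end{proof}

For fixed $H$ and $b_k=0$, a root-mean-square $L^2$ regression error $u$ now
gives expected loss $O(u^{\chi(2)})$, by Jensen's inequality and
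$\chi(2)\le2$. The exponent exceeds one whenever $s>2$ and $\alpha>0$. The
bound~\eqref{eq:old} is linear in this error with or without a margin.

Next suppose that $\beta_k$ is $\eps$-greedy for a score within $\Lambda$ of
$Q_{V_k}$ in supremum norm. Then $b_k\le2\Lambda+2\Vmax\eps$, and $r'=\infty$
gives the exponent $1+\alpha/p$ for both action selection and exploration.
Under (O), the transfer in~\cite[Proposition~4.3]{K} reaches this exponent for
action selection if $\|Q_{V_k}-Q_{\Vs}\|_\infty=O(\Lambda)$ and optimal ties
have zero mass. Theorem~\ref{thm:margin} needs neither condition.

\subsection{Joint sharpness in the horizon and the error}

\begin{theorem}[Worst-case loss under a margin]\label{thm:joint}
Fix $s\in(1,\infty]$, $\alpha\ge0$, and $r\in[p,\infty]$. Let $H\ge3$,
$K\ge H-1$, $\gamma^H\ge1/2$, and $0<u,\Lambda\le1/H$. Consider instances with
$2$-balanced coverage and $\Rmax=\Cm=1$. Up to factors depending only on
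$(s,\alpha,r)$, the supremum of $L_K$ has the following values.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em,itemsep=2pt]
\item It is $H(Hu)^{\chi(r)}$ if $b_k=0$ and $\|f_k\|_{r,\rho_k}\le u$ for all
$k$, under \textnormal{(O)}, under \textnormal{(F)}, or under both.
\item It is $H^2\Lambda^{1+\alpha/p}$ if $f_k=0$, each $\beta_k$ is greedy for
a score within $\Lambda$ of $Q_{V_k}$, and
$\rho_k\{\Delta_k\le t\}\le t^\alpha$ for all $k\le K$ and $t>0$.
\item It is $H^{2+\alpha/p}\Lambda^{1+\alpha/p}$ if $f_k=0$, each $\beta_k$ is
greedy for a score within $\Lambda$ of $Q_{V_k}$, and \textnormal{(O)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of the upper bounds]
Parts (a) and (c) follow from~\eqref{eq:fast}, with $r'=\infty$ and
$v=2\Lambda$ in (c). In (b), the score can change the greedy action only where
$\Delta_k\le2\Lambda$, and a change costs at most $2\Lambda$. Thus
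$\|b_k\|_{p,\rho_k}\le(2\Lambda)^{1+\alpha/p}$, as in~\cite[Theorem~4.5]{K},
and~\eqref{eq:H2} applies. The lower bounds are proved in
Appendix~\ref{app:joint}.
\end{proof}

Part (b) answers the question in~\cite[Proposition~4.7]{K}. The product
$H^{3-1/s}\Lambda^{1+\alpha/p}$ of the two componentwise rates is not attained,
and the correct order is $H^2\Lambda^{1+\alpha/p}$. Part (c) shows that passing
from frozen gaps to optimal gaps preserves the power of $\Lambda$ and costs a
factor of order $H^{\alpha/p}$.

\section{Propagation without the replay residual}

\subsection{Block replay and turnover}

Let $\pi^\on_k$ be the collection policy of block $k$, and put
$b^\on_k=\T V_k-\T^{\pi^\on_k}V_k\ge0$. The norm $\|b_k^\on\|_{p,\rho_k}$ is at
most the sum of the action and exploration envelopes in~\eqref{eq:six}. The
remainder $b_k-b_k^\on$ is the replay residual, whose envelope is
$\eps_{\mathrm{buf},k}$. It measures how past policies perform against the
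present iterate.

\begin{assumption}[Block replay with bounded age]\label{ass:replay}
A record replayed at state $x$ in block $k$ comes from block $n$ with
probability $\lambda_{k,n}(x)$, and then has action law
$\pi^\on_n(\cdot\mid x)$. Thus
$\beta_k=\sum_n\lambda_{k,n}\pi^\on_n$ at every state. The weights are
measurable and, for an integer $A\ge1$, vanish unless
$\max\{0,k-A+1\}\le n\le k$.
\end{assumption}

Call the weights \emph{monotone} if $\lambda_{k,n}\le\lambda_{k-1,n}$ for all
$n<k$. The population law of a FIFO buffer holding the last $A$ equal-sized
blocks has monotone weights when the blocks share a state law. So does a buffer
that keeps the latest record at each state, if every state is renewed within
$A$ blocks. Define the \emph{turnover residual} by $c_0=0$ and
\[
c_k=\bigl(\T^{\beta_{k-1}}V_k-\T^{\beta_k}V_k-b_k^\on\bigr)_+,\qquad k\ge1 .
\]

\begin{lemma}[Turnover is smaller than replay shift]\label{lem:turnover}
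Under Assumption~\ref{ass:replay}, pointwise,
\[
c_k\le\min\Bigl\{|b_k-b_k^\on|,\
2\Vmax\sum_{n<k}(\lambda_{k,n}-\lambda_{k-1,n})_+\Bigr\}.
\]
In particular, $c_k=0$ for monotone weights.
\end{lemma}

\begin{proof}
The first bound follows from $\T^{\beta_{k-1}}V_k\le\T V_k$. Since both sets of
weights sum to one,
\[
\T^{\beta_{k-1}}V_k-\T^{\beta_k}V_k
=\sum_{n\le k}(\lambda_{k,n}-\lambda_{k-1,n})
\bigl(\T V_k-\T^{\pi^\on_n}V_k\bigr).
\]
The last factor lies in $[0,2\Vmax]$. The term $n=k$ equals
$\lambda_{k,k}b_k^\on\le b_k^\on$, which proves the second bound.
\end{proof}

For observed-successor labels computed at sampling time, $f_k$ consists of the
fitting and reuse errors only. For observed-successor labels computed at
storage time, those two errors instead make up
\[
f^{\mathrm{st}}_k=V_{k+1}-\sum_n\lambda_{k,n}\T^{\pi^\on_n}V_n ,
\]
because the sum is the mean label when the outcome of each record is redrawn.

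\subsection{Upper bounds}

\begin{theorem}[Policy loss under block replay]\label{thm:replay}
Under Assumption~\ref{ass:replay}, for $K\ge AH$, almost surely,
\begin{align}
L_K&\le D_1\sum_{k=K-AH}^{K-1}
\bigl(4\|f_k\|_{p,\rho_k}+2\|b_k^\on\|_{p,\rho_k}+2\|c_k\|_{p,\rho_k}\bigr),
\label{eq:sample}\\
L_K&\le2HD_1\sum_{k=K-AH}^{K-1}
\bigl(\|f^{\mathrm{st}}_k\|_{p,\rho_k}+\|b_k^\on\|_{p,\rho_k}\bigr).
\label{eq:store}
\end{align}
\end{theorem}

\begin{proof}
Let $\M\varphi(x)=\gamma\max_a\int\varphi\,dP(\cdot\mid x,a)$. This operator is
monotone and subadditive. Its value on $X_h$ depends only on the restriction of
$\varphi$ to $X_{h-1}$, and it vanishes on $X_1$, so $\M^H=0$. Choosing
maximizing actions shows that $\M^m\varphi=\gamma^mP^{\pi_1}\cdots
P^{\pi_m}\varphi$ for some policies. Lemma~\ref{lem:tail} therefore gives, for
every $k<K$ and $\varphi\ge0$,
\begin{equation}\label{eq:M}
\sum_{m\ge1}\ip{\mu}{\M^m\varphi}\le D_1\|\varphi\|_{p,\rho_k}.
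\end{equation}

Put $k_0=K-AH$. Let $e_k=|f_{k-1}|+|f_k|+b_k^\on+c_k$ for $k_0<k<K$, and let
$e_k=0$ for all other integers $k$. Define
\[
E_k=\sum_{m\ge0}\M^me_{k-m},\qquad
U=\sum_k\sum_{m\ge1}\M^me_k .
\]
Subadditivity gives
\begin{equation}\label{eq:E}
\M E_{k-1}+e_k\le E_k .
\end{equation}

\emph{Step 1 (the iterates cannot fall quickly).} For $k_0<k<K$,
\begin{align*}
V_k-V_{k+1}
&=\gamma P^{\beta_{k-1}}(V_{k-1}-V_k)
+\bigl(\T^{\beta_{k-1}}V_k-\T^{\beta_k}V_k\bigr)+f_{k-1}-f_k\\
&\le\M(V_{k-1}-V_k)+e_k .
\end{align*}
Induction on $h$ and~\eqref{eq:E} give
\begin{equation}\label{eq:drop}
V_k-V_{k+1}\le E_k\quad\text{on }X_h,\qquad k_0+h\le k<K .
\end{equation}

\emph{Step 2 (underestimation).} We prove by induction on $h$ that
\begin{equation}\label{eq:under}
z_k\le\sum_{t<k}E_t\quad\text{on }X_h,\qquad k_0+Ah<k\le K .
\end{equation}
Suppose that $k+1$ lies in this range. Comparing each old policy with the
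iterate of its own block gives the identity
\[
z_{k+1}=\sum_n\lambda_{k,n}
\Bigl\{(\Vs-\T V_n)+\gamma P^{\pi^\on_n}(V_n-V_k)+b_n^\on-f_k\Bigr\}.
\]
Every index with nonzero weight satisfies $n>k_0+A(h-1)\ge k_0+h-1$. The
induction hypothesis and~\eqref{eq:drop}, both on $X_{h-1}$, yield on $X_h$
\[
\Vs-\T V_n\le\M z_n\le\sum_{t<n}\M E_t,\qquad
\gamma P^{\pi^\on_n}(V_n-V_k)\le\sum_{t=n}^{k-1}\M E_t .
\]
For $h=1$ all these terms are zero. Also $b_n^\on-f_k\le\sum_{t\le k}e_t$. The
two ranges of $t$ are disjoint and their union does not depend on $n$. Hence
\[
z_{k+1}\le\sum_{t<k}(\M E_t+e_{t+1})\le\sum_{t\le k}E_t ,
\]
which proves~\eqref{eq:under}.

\emph{Step 3 (policy loss).} Since $\T V_K=\T^{\pi_K}V_K$,
\[
\Vs-V^{\pi_K}=(\Vs-\T V_K)+\sum_{\ell\ge1}(\gamma P^{\pi_K})^\ell(V_K-\T V_K).
\]
Bound~\eqref{eq:under} holds for $z_K$ on all levels below $H$. The first term
is thus at most $\sum_{t<K}\sum_{m\ge0}\M^{m+1}e_{t-m}\le U$. Next,
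$\T V_K\ge\T^{\beta_{K-1}}V_K$ and~\eqref{eq:drop} give
\[
V_K-\T V_K\le f_{K-1}+\gamma P^{\beta_{K-1}}(V_{K-1}-V_K)
\le|f_{K-1}|+\M E_{K-1}.
\]
Moreover,
$\sum_{\ell\ge1}\M^{\ell+1}E_{K-1}
\le\sum_{m\ge0}\sum_{\ell\ge1}\M^{\ell+m+1}e_{K-1-m}\le U$. Therefore
\[
\Vs-V^{\pi_K}\le2U+\sum_{\ell\ge1}\M^\ell|f_{K-1}| .
\]
Split each $e_k$ into its four terms, and apply~\eqref{eq:M} to each term under
the law of its own block. The function $|f_{K-1}|$ occurs in one $e_k$, and
every other $|f_k|$ occurs in at most two. This proves~\eqref{eq:sample}.

\emph{Step 4 (stored labels).} Let
$F=\sum_{k=k_0}^{K-1}(|f_k^{\mathrm{st}}|+b_k^\on)$. The identity
\[
z_{k+1}=\sum_n\lambda_{k,n}(\Vs-\T V_n+b_n^\on)-f_k^{\mathrm{st}}
\]
gives $|z_{k+1}|\le\sum_n\lambda_{k,n}\M|z_n|+F$ for $k_0+A\le k<K$. Induction
on $h$ yields $|z_k|\le\sum_{m\ge0}\M^mF$ on $X_h$ for $k_0+Ah<k\le K$. Since
$g\le g+\hat g\le2\M|z_K|$,
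\[
L_K\le2\sum_{\ell\ge1}\sum_{m\ge0}\ip{\mu}{\M^{\ell+m}F}
\le2H\sum_{m\ge1}\ip{\mu}{\M^mF}.
\]
Splitting $F$ and applying~\eqref{eq:M} proves~\eqref{eq:store}.
\end{proof}

\begin{corollary}[Four-residual bound]\label{cor:four}
Assume the hypotheses of~\eqref{eq:old}, $C$-balanced coverage,
Assumption~\ref{ass:replay}, observed-successor labels, and $K\ge AH$. Put
\[
\bar\eps=\max_{K-AH\le k<K}
\bigl(\eps_{\mathrm{fit},k}+\eps_{\mathrm{ker},k}
+\eps^{(p)}_{\mathrm{act},k}+\eps_k\bar D_k^{\mathrm{exp}}\bigr).
\]
Sampling-time labels with monotone weights give $\E L_K\le4CAH^2\bar\eps$.
Stored labels with arbitrary weights give $\E L_K\le2CAH^3\bar\eps$.
\end{corollary}

\begin{proof}
Take expectations in Theorem~\ref{thm:replay}, and use
Lemma~\ref{lem:turnover} and $D_1\le CH$.
\end{proof}

\subsection{Sharpness and exponential instability}

\begin{proposition}[Lower bounds for sampling-time labels]\label{prop:replay_lower}
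Let $H\ge4$, $\gamma^H\ge1/2$, $\Rmax=1$, and $K\ge AH$. For all sufficiently
small $u>0$, each of the following occurs in a finite deterministic MDP with
$3$-balanced coverage, under Assumption~\ref{ass:replay}, with $b_k^\on=0$ and
$\|f_k\|_\infty\le u$ for every $k$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=2.2em,nosep]
\item For any $2\le A\le2^{H/4}$, the weights are monotone and
$L_K\ge2^{-10}AH^2u$.
\item For $A=3$, the weights are not monotone and $L_K=2^{H-4}u$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof:} See Appendix~\ref{app:replay}.

\medskip
Part (a) matches the first bound of Corollary~\ref{cor:four} in both $A$ and
$H$. Part (b) shows that the turnover residual cannot be deleted
from~\eqref{eq:sample} at any polynomial cost. Together
with~\eqref{eq:store}, it gives an exponential separation between the two label
conventions.

\section{Related work}\label{sec:related}

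\paragraph{Error propagation.}
The model, the six residuals, and the term $\mathcal B_K$ are due to
Kolomeytsev~\cite{K}. Proposition~B.1 there halves the weights when $V_0\le\Vs$
and the total residual is pointwise nonpositive. Theorem~\ref{thm:main} uses
the sign of $b_k$, which holds automatically. The pair of one-sided recursions
in Lemma~\ref{lem:signed} is the device of Munos~\cite{Munos} and Munos and
Szepesv\'ari~\cite{MS}; see also~\cite{FMS,AMPI}. These analyses sum per-step
concentrability coefficients. Xie and Jiang~\cite{XJ} observed that per-step
coefficients can exceed occupancy-based ones by a factor of the horizon, and
proved occupancy-based bounds for two minimax algorithms.
Lemma~\ref{lem:tail} exploits the same phenomenon for the last iterate of a
fitted recursion, starting from the per-step hypothesis itself.

\paragraph{Tight examples.}
Quadratic horizon dependence is classical in supremum norm. Its tightness is
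due to Bertsekas and Tsitsiklis~\cite[Example~6.4]{BT} for policy iteration,
and to Scherrer and Lesner~\cite{SL,LS} for value iteration and modified policy
iteration. Our examples borrow their chain of repeated small mistakes. We add
two alternating lanes, which keep the number of states per level bounded, and
we fit the masses and errors to the equality case of H\"older's inequality. We
know of no earlier exact worst-case formula for a prescribed $L^s$ coverage
profile.

\paragraph{Action gaps.}
Inequality~\eqref{eq:mass} is the usual margin argument from
classification~\cite{Tsybakov,AT}. Farahmand~\cite{Farahmand} brought such
conditions to approximate value iteration. Hu, Kallus, and Uehara~\cite{HKU}
convert an $L^r$ error in the optimal $Q$-function into a loss with exponent
$r(1+\alpha)/(r+\alpha)$, which is $\chi(r)$ at $s=\infty$. Condition~(O) uses
their definition of the gap. The general exponent $\chi(r)$ appears in a
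one-step score bound in~\cite[Appendix~OA.7]{K}. The additions here are the
propagation of all six residuals under either margin and the lower bounds that
match jointly in $H$ and the error.

\paragraph{Stale policies.}
With stored labels, the recursion is a form of asynchronous value
iteration~\cite{Bertsekas}, and Step~4 adapts the standard argument for it.
With recomputed labels, it resembles asynchronous policy iteration, which can
fail even without approximation error~\cite{WB}. Bertsekas and Yu~\cite{BY}
repair that failure by changing the update. Tracking a one-sided difference, as
in Step~1, comes from the analysis of modified policy
iteration~\cite{PS,AMPI,LS}. Theorem~\ref{thm:replay} leaves the update
unchanged and allows state-dependent mixtures of past policies.

\section{Conclusion}

For top-level evaluation, the worst-case weight of a residual in deep
$V$-learning is an $\ell^s$ norm of discounted concentrability coefficients.
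Its multiplier is $2^{1/s}$ for evaluation errors and one for behavior errors.
This gives the horizon order $H^2$ for a shared sampling law. The same
propagation lemma gives jointly sharp margin rates. Monotone replay requires no
separate residual and costs a factor of order $A$.

Two questions about replay remain open here. Our lower bound in $A$ uses
state-dependent weights, so a uniform FIFO buffer may behave better. We also do
not claim that the order $AH^3$ for stored labels is optimal.

\appendix
\section{Deferred proofs}

The following conventions apply to all constructions. A state of $X_{H-m}$ has
\emph{depth} $m$. Rewards are nonpositive and every state has an action with
reward zero, so $\Vs=0$. We start from $V_0=0$ and use one replay law $\rho$ in
all blocks. Unless specified otherwise, $f_k=0$ and $\beta_k$ is greedy for
$Q_{V_k}$. Actions are duplicated where needed to obtain a common action set.

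Rewards, values, and residuals at depth $m$ are given in \emph{rescaled units},
that is, multiplied by $\gamma^m$. In these units the recursion is
undiscounted, and the loss from depth zero is unchanged. Norms, margins, and
score errors refer to the original units. When $\gamma^H\ge1/2$, an original
quantity is between one and two times its rescaled version.

Coverage is checked with the following observation. Suppose that a measure of
mass at most $q$ is carried by states of $\rho$-mass at least $\varrho$ each.
By the triangle inequality, its density has $L^s(\rho)$ norm at most
$q\varrho^{-1/p}$.

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\emph{States and coverage.} At depth zero there are two states, $x_0$ and $o$.
At each depth $1\le m<H$ there are three, $x_m$, $y_m^0$, and $y_m^1$, with
superscripts read modulo two. The state $o$ and all states at depth $H-1$
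terminate. Otherwise, every action at $y_m^\sigma$ leads to $y_{m+1}^\sigma$.
At $x_m$, $m\le H-2$, the first action, \emph{stay}, leads to $x_{m+1}$ with
reward $-G_m$. The second, \emph{leave}, leads to $y_{m+1}^m$ with reward zero.
Rewards at $o$ and $x_{H-1}$ are zero.

Let $q$ be the largest number in $(0,1]$ with $3\sum_m(q/d(m))^p\le1$. Give
each state at depth $m\ge1$ the $\rho$-mass $\varrho_m=(q/d(m))^p$, and put the
remaining mass on $o$. Let $\mu$ have mass $q$ at $x_0$ and $1-q$ at $o$. Every
depth-$m$ occupancy then has density norm at most $q\varrho_m^{-1/p}=d(m)$.

\emph{Residuals.} For each $1\le j\le J$, duality provides numbers
$\xi_{j,m}\ge0$, $j\le m<H$, with
\[
\sum_m\xi_{j,m}^p=1,\qquad\sum_m\gamma^md(m)\,\xi_{j,m}=D_j .
\]
Put
\[
F_{j,m}=t\gamma^mu_{K-j}\,\xi_{j,m}(2\varrho_m)^{-1/p},\qquad
B_{j,m}=t\gamma^mv_{K-j}\,\xi_{j,m}\varrho_m^{-1/p},
\]
and let $G_\ell=\sum_j(2F_{j,\ell+j}+B_{j,\ell+j})$. Here and in the next
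paragraphs, a sum over $j$ at fixed $\ell$ runs over
$1\le j\le\min\{J,H-1-\ell\}$. Give each $y_m^\sigma$ an action with reward
zero and, for each $j\le\min\{J,m\}$, an action with reward $-B_{j,m}$.

In block $K-j$, for every $j\le m<H$, make the following choices.
\begin{itemize}[nosep]
\item At $y_m^{m-j}$, the policy $\beta_{K-j}$ takes the action with reward
$-B_{j,m}$, and $f_{K-j}=-F_{j,m}$.
\item The residual $f_{K-j}$ equals $+F_{j,m}$ at $x_m$ if $j=1$, and at
$y_m^{m-j+1}$ if $j\ge2$.
\end{itemize}
At depth $m$, the residual $f_{K-j}$ has magnitude $F_{j,m}$ at two states, and
$b_{K-j}$ equals $B_{j,m}$ at one. Hence $\|f_{K-j}\|_{p,\rho}=tu_{K-j}$ and
$\|b_{K-j}\|_{p,\rho}=tv_{K-j}$. Each $\beta_k$ is greedy for a score that
raises the modeled reward of the chosen action. Thus $b_k$ is an
action-selection error, with no replay shift or exploration. All rewards and
iterates are proportional to $t$, so the required bounds on them hold for
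small $t$.

\emph{Loss.} Fix $0\le\ell\le H-2$. Unrolling the recursion along lane $\ell$,
until termination or until $V_0=0$ is reached, gives
\[
V_K(y_{\ell+1}^\ell)=-\sum_j(F_{j,\ell+j}+B_{j,\ell+j}).
\]
The update at $x_{\ell+1}$ is greedy, so it is at least the value of leaving
for lane $\ell+1$, or zero if $x_{\ell+1}$ terminates. Unrolling along that
lane gives
\[
V_K(x_{\ell+1})\ge\sum_jF_{j,\ell+j}.
\]
Therefore $-G_\ell+V_K(x_{\ell+1})\ge V_K(y_{\ell+1}^\ell)$, and $\pi_K$ stays
at every $x_\ell$. Since $q\varrho_m^{-1/p}=d(m)$ and $2\cdot2^{-1/p}=2^{1/s}$,
\[
L_K=q\sum_{\ell=0}^{H-2}G_\ell
=t\sum_{j=1}^J\bigl(2^{1/s}u_{K-j}+v_{K-j}\bigr)
\sum_{m=j}^{H-1}\gamma^md(m)\,\xi_{j,m}.
\]
The inner sum is $D_j$. Finally, $q=1$ when $3\sum_md(m)^{-p}\le1$, which
proves the last assertion.\qed

\subsection{Lower bounds in Theorem~\ref{thm:joint}}\label{app:joint}

\emph{Common structure.} Let $N=\lfloor(H-1)/2\rfloor\ge H/4$. The states are
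$o$, the states $x_0,\dots,x_N$, and two lanes $y_m^\sigma$, $1\le m\le2N$.
Subscripts denote depth, and $o$ has depth zero. The states $o$, $x_N$, and
$y_{2N}^\sigma$ terminate. At $x_\ell$, $\ell<N$, stay leads to $x_{\ell+1}$
with reward $-Z/2$, and leave leads to $y_{\ell+1}^\ell$ with reward zero. The
number $Z\in(0,1/2]$ is specified below.

Call a state \emph{passive} if its two actions have the same successor and
have original rewards $0$ and $-1$. All its gaps equal one. The states $o$,
$x_N$, and $y_m^\sigma$ for $m\le N$ are passive, and the successor of a
passive lane state is the next state of its lane.

The remaining lane states are \emph{sources}. The source $y_m^\sigma$ has
\emph{height} $i=2N+1-m\in\{1,\dots,N\}$. It is \emph{active} in block $k$ if
$\ell=m+k-K$ satisfies $0\le\ell<N$ and $\ell\equiv\sigma\pmod2$. Every such
block has $0\le k<K$, because $1\le m-\ell\le2N\le K$. Errors occur only at
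active sources. In each part below, the $N$ successive active updates of a lane
give its top source the value $-Z$.

\emph{Values and loss.} Say that $V_k$ at depth $m$ lies on diagonal
$m+k-K-1$. An update reads only values on its own diagonal. All values vanish
on diagonals outside $\{0,\dots,N-1\}$. On a diagonal $\ell$ in this set, lane
$\ell$ has value $-Z$ at depths up to $N+1$, and the other lane has value zero.
Consequently, on that diagonal $x_m$ has value $-Z/2$ if $m<N$ and
$m\equiv\ell$, and value zero otherwise.

The scores at $x_m$, $m<N$, computed from diagonal $\ell$ are as follows. If
$m\equiv\ell$, stay scores $-Z/2$ and leave scores $-Z$. Otherwise, leave
scores zero and stay scores at most $-Z/2$. Thus the optimal gap and all frozen
gaps at these states are at least $Z/2$. The scores $Q_{V_K}(x_\ell,\cdot)$
read diagonal $\ell$, so $\pi_K$ stays at every $x_\ell$, $\ell<N$. All
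original values and rewards lie in $[-1,0]$.

\emph{Coverage and margin.} Let $\psi_m$ be the largest probability of reaching
depth $m$ from $x_0$. For a parameter $\vartheta\in(0,1]$, give each state
other than $o$ the $\rho$-mass $\vartheta\psi_m^p/(6H)$, where $m$ is its
depth. There are at most $3H$ such states. The remaining mass, at least $1/2$,
goes to $o$. Let $\mu$ have mass $q=(\vartheta/6)^{1/p}$ at $x_0$ and the rest
at $o$. Density norms are at most $H^{1/p}$ at positive depths and at most
$H^{1/p}+2^{1/p}$ at depth zero. Coverage is therefore $2$-balanced, and
\begin{equation}\label{eq:ladder}
L_K=(\vartheta/6)^{1/p}NZ/2 .
\end{equation}
A margin condition with $\Cm=1$ holds whenever every nonpassive state with gap
$\Delta$ has mass at most $\Delta^\alpha/(6H)$. For $t<1$ this follows by
summing over the at most $3H$ such states, and for $t\ge1$ it is trivial.

\emph{Part (a).} Make the sources passive, and set $f_k=-Z/N$ at active
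sources. Take
\[
Z=\tfrac12(Nu)^{1/(1+\alpha/r)},\qquad\vartheta=(Z/2)^\alpha .
\]
Both margins hold, $b_k=0$, and
$\|f_k\|_{r,\rho}\le(2Z/N)\vartheta^{1/r}\le u$. By~\eqref{eq:ladder}, the loss
has order $NZ^{1+\alpha/p}\asymp H(Hu)^{\chi(r)}$.

\emph{Part (b).} Let $\eta=\Lambda/4$. Both actions of a source continue along
its lane, with rewards $0$ and $-\eta$. At an active source, raise the modeled
reward of the second action by $\Lambda$ in original units. The true gap is at
most $2\eta<\Lambda$, so $\beta_k$ takes that action. This gives $Z=N\eta$.
Every frozen gap is at least $\eta/2$. With $\vartheta=(\eta/2)^\alpha$, the
frozen margin therefore holds for all $k\le K$. By~\eqref{eq:ladder}, the loss
has order $H^2\Lambda^{1+\alpha/p}$.

\emph{Part (c).} Let $\eta=\Lambda/4$ and $\bar\alpha=\alpha/p$. Define
$\zeta_1=\eta$ and $\zeta_i=\eta+(1-1/i)^{\bar\alpha}\zeta_{i-1}$ for $i\ge2$.
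Then
\[
\zeta_i=\eta\,i^{-\bar\alpha}\sum_{l=1}^il^{\bar\alpha},\qquad
\frac{\eta i}{1+\bar\alpha}\le\zeta_i\le\eta i .
\]
At a source of height $i\ge2$, the first action has reward zero, continues with
probability $(1-1/i)^{\bar\alpha}$, and terminates otherwise. At height one it
terminates with reward zero. At every height the second action terminates with
reward $-\zeta_i$.

Perturb the score at active sources as in part (b). By induction on $i$, the
two true scores at an active source differ by $\eta$, the second action is
selected, and the new value is $-\zeta_i$. Thus $Z=\zeta_N$.

Put $t_0=N\eta/(2+2\bar\alpha)\le Z/2$ and $\vartheta=t_0^\alpha$. The
continuation probabilities telescope, so height $i$ is reached with probability
at most $(i/N)^{\bar\alpha}$, and this value is attained. A source of that
height therefore has mass
\[
\frac{(t_0i/N)^\alpha}{6H}\le\frac{\zeta_i^\alpha}{6H},
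\]
and its optimal gap is at least $\zeta_i$. Each $x_\ell$, $\ell<N$, has mass
$t_0^\alpha/(6H)$ and optimal gap at least $t_0$. Hence (O) holds.
By~\eqref{eq:ladder}, the loss has order $H(H\Lambda)^{1+\alpha/p}$.\qed

\subsection{Proof of Proposition~\ref{prop:replay_lower}}\label{app:replay}

Both examples have at most three states per level. Let $\mu$ be the point mass
at a root of depth zero, and let $\rho$ be uniform. Coverage is then
$3$-balanced. Every collection policy is exactly greedy, with a specified
choice among tied actions, so $b_k^\on=0$. Such choices can be induced by
arbitrarily small score perturbations. The evaluation errors have rescaled size
at most $u/2$, and hence original size at most $u$. All values and rewards are
proportional to $u$, so they satisfy the required bounds when $u$ is small.

Assign to $V_k$ at depth $m$ the \emph{time} $t=k+m+t_*$, where the constant
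$t_*$ is chosen later. An update produces a value with the same time as the
values it reads. At each state and time, replay uses a single block of age less
than $A$.

We describe the recursion for all integer times, working upward from the lowest
level. The actual run starts at $V_0=0$ and replaces a negative block index by
zero. It uses any greedy action when the prescribed one is not greedy. An
update looks back fewer than $A$ blocks, so induction on $h$ shows that the
actual run agrees with our description on $X_h$ for $k>Ah$. Since $K\ge AH$,
this includes $V_K$ at all successors of the root.

\medskip
\noindent\emph{Part (a).} Each state has a set of \emph{refresh times}, and
replay uses the action collected at its latest refresh. Such weights are
monotone. A state is refreshed at every time unless stated otherwise. Put
\[
N=\lfloor H/4\rfloor\ge H/8,\qquad
i_0=\lfloor\log_2A\rfloor-1,\qquad\tau=2^{i_0}\in(A/4,A/2],\qquad
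\delta=Nu/2 .
\]
A pair of states indexed by $\sigma\in\{0,1\}$ has \emph{property
$\mathsf P_i$} if, at every time $2^il$ with $l\in\mathbb Z$, state $\sigma$
has value $-2^i\delta$ when $l\equiv\sigma\pmod2$, and value zero otherwise.

\emph{Step 1 (accumulation).} Start with two lanes of length $N$ and zero
rewards. On lane $\sigma$, use the evaluation error $-u/2$ at times
$t\equiv\sigma\pmod2$. The top pair has property $\mathsf P_0$. There are no
other evaluation errors.

\emph{Step 2 (doubling).} Above a pair with property $\mathsf P_i$, place a new
pair. At either new state, action $0$ leads to old state $1$ with reward zero,
and action $1$ leads to old state $0$ with reward $-2^i\delta$. At odd
multiples of $2^i$, both actions score $-2^i\delta$. At even multiples, they
score $0$ and $-2^{i+1}\delta$.

Refresh the new states only at odd multiples of $2^i$. At time $2^i(2l-1)$, let
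new state $\sigma$ take action $1$ exactly when $l\equiv\sigma\pmod2$. This
action is still replayed at time $2^{i+1}l$, so the new pair has property
$\mathsf P_{i+1}$. After $i_0$ such levels we have property $\mathsf P_{i_0}$,
and all ages are below $\tau$. Extend the two states upward as zero-reward
lanes, which preserves the property.

\emph{Step 3 (a second accumulation).} At the level of the last doubling pair,
or of the top pair of Step~1 if $i_0=0$, add a terminating state $w_0$ with
reward zero. Place $w_1,\dots,w_N$ on the next $N$ levels. At $w_i$, action $0$
leads to $w_{i-1}$ with reward zero. Action $1$ leads to lane $i\bmod2$ with
reward $-(i-1)\tau\delta$.

We claim that $w_i$ has value $-i\tau\delta$ at time $i\tau$. This holds for
$i=0$. If it holds for $i-1$, then both actions at $w_i$ score
$-(i-1)\tau\delta$ at time $(i-1)\tau$, because lane $i\bmod2$ has value zero
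then. Take action $1$ at that time, and omit the refreshes at times
$(i-1)\tau+1,\dots,i\tau$. The ages are at most $\tau<A$. At time $i\tau$, the
lane has value $-\tau\delta$, which proves the claim.

\emph{Step 4 (loss).} The root can move to $w_N$ with reward zero, or terminate
with reward $-N\tau\delta/2$. The construction uses $2N+i_0+1\le H$ levels.
Choose $t_*$ so that $V_K(w_N)$ has time $N\tau$. Then
$V_K(w_N)=-N\tau\delta$, so $\pi_K$ terminates at the root. Hence
\[
L_K=N\tau\delta/2=N^2\tau u/4\ge2^{-10}AH^2u .
\]

\medskip
\noindent\emph{Part (b).} Each level $1\le h<H$ has three states, indexed by
$\sigma\in\mathbb Z_3$. Put $\eta_h=2^{h-2}u$. We arrange that state $\sigma$
of level $h$ has value zero at times $t\equiv\sigma\pmod3$, and value $-\eta_h$
at all other times. At level one, zero rewards and evaluation errors $0$ or
$-u/2$ achieve this.

Suppose that the pattern holds at level $h$. At state $\sigma$ of level $h+1$,
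action $a\in\mathbb Z_3$ leads to state $a$ of level $h$. Its reward is zero if
$a=\sigma$, and $-\eta_h$ otherwise. At a time $t\equiv\sigma$, action $\sigma$
scores zero and is greedy. At any other time, actions $\sigma$ and $t\bmod3$
both score $-\eta_h$, and the third action scores $-2\eta_h$. Thus action
$t\bmod3$ is greedy at every time $t$, and we use it for collection.

At times congruent to $\sigma$, $\sigma+1$, and $\sigma+2$, replay the block of
age $0$, $2$, and $1$, respectively. The replayed actions are $\sigma$,
$\sigma+2$, and $\sigma+1$. Their current scores are $0$, $-2\eta_h$, and
$-2\eta_h$. This is the required pattern at level $h+1$, with no further
evaluation error.

Finally, choose a state of level $H-1$ at which $V_K=-\eta_{H-1}$. The root can
move to that state with reward zero, or terminate with reward $-\eta_{H-1}/2$.
The greedy policy terminates, and $L_K=\eta_{H-1}/2=2^{H-4}u$.\qed

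\end{document}
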